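\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{A Complexity Dichotomy for Covariance Rules in Fourier--Hermite Dynamic Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we determine which covariance rules allow the fixed-point equations of Fourier--Hermite dynamic programming to be solved efficiently from model evaluations. We consider rules that compute the next state covariance from the propagated one, act separately on uncorrelated blocks, and are Lipschitz and almost everywhere twice differentiable. For the additive rule $C\mapsto C+\sigma^2I$, a solution exists for all measurable dynamics and costs that obey certain growth bounds, and a residual $\varepsilon$ is reached with a number of evaluations polynomial in the dimensions, the horizon, the bounds, and $1/\varepsilon$. For every other rule in the class, including the fixed covariance of the original method, any randomized algorithm needs exponentially many evaluations in the state dimension to reach an inverse-polynomial residual. This holds even for smooth one-step problems whose true cost is strongly convex. We also show that the fixed-covariance iteration can be repelled from its only fixed point for every step size.
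\end{abstract}

\section{Introduction}
\IEEEPARstart{O}{ptimal} control problems often come with a model that can be simulated but not differentiated, for example because it involves contact or switching. Differential dynamic programming (DDP)~\cite{mayne} needs second derivatives of the model. Its convergence theory~\cite{liao,roulet} uses smoothness, and it also uses the fact that all iterations work on one fixed cost function.

Several methods replace the derivatives by Gaussian averages. These include unscented dynamic programming~\cite{udp} and randomized smoothing~\cite{suh,lelidec}. The Fourier--Hermite dynamic programming (FHDP) method of Hassan and S\"arkk\"a~\cite{fhdp} projects the whole action-value function onto quadratic polynomials under a Gaussian distribution. Its authors interpret the method as DDP on a modified cost, expect its convergence to survive a loss of differentiability, and leave the choice of the covariances open.

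Related work suggests that this choice matters. In approximate dynamic programming, the sampling distribution can decide whether an iteration converges~\cite{tvr} and whether it has a fixed point~\cite{dfvr}. Costs obtained by propagating means and covariances through the closed loop are optimized in~\cite{pilco,pddp,dpo}. Polynomial sample bounds for trajectory optimization are proved in~\cite{pfrommer} for smooth dynamics with stabilizable linearizations. To our knowledge, there has been no result on which covariances make the fixed points of a sigma-point method efficiently computable.

Our contribution is to answer this question for all rules that map the propagated state covariance $C$ to the next sampling covariance, treat uncorrelated blocks separately, and satisfy a mild regularity condition. The class contains fixed covariances, inflation, forgetting, eigenvalue clipping, and diagonal truncation. Exactly the additive rules $C\mapsto C+\sigma^2I$ are tractable. With them, the fixed-point equations have a solution, and an $\varepsilon$-solution can be found with polynomially many evaluations. This needs only measurability and growth bounds, so the dynamics may be discontinuous or chaotic. With any other rule in the class, every algorithm needs $2^{\Omega(n)}$ evaluations in state dimension $n$ on some smooth problems with strongly convex cost. In addition, we show that the original iteration has in general no continuous merit function and need not converge even locally.

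The upper bound uses a moment-propagation cost of the kind found in~\cite{pilco,dpo}, together with the classical quadratic penalty method. The lower bound embeds the Brouwer fixed-point problem, whose query complexity is known from~\cite{hpv,babichenko}. An embedding of that problem also separates min-max optimization from minimization~\cite{dsz}.

Sec.~\ref{sec:fhdp} recalls FHDP. Sec.~\ref{sec:rules} defines covariance rules and their fixed-point equations and gives an algorithm for the additive rule. The dichotomy is proved in Sec.~\ref{sec:theory}. Sec.~\ref{sec:examples} works out two examples in closed form, and Sec.~\ref{sec:conclusion} discusses the scope of the results.

\section{Fourier--Hermite Dynamic Programming}
\label{sec:fhdp}
This section fixes the problem class and the notation. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean or Frobenius norm and inner product, and $\oplus$ for the block-diagonal sum of matrices.

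\subsection{Problem formulation}
Let $x_k\in\R^n$ be the state and $u_k\in\R^s$ the control, and put $z=(x,u)$. The initial state $x_1$ is given, and the cost and dynamics are
\begin{equation}
J(u_{1:T-1})=\ell_T(x_T)+\sum_{k=1}^{T-1}\ell_k(x_k,u_k),\qquad x_{k+1}=f_k(x_k,u_k).
\end{equation}
At step $T$ there is no control, so $z=x$ and all terms involving $u$ are omitted. An \emph{evaluation} returns $\ell_k(z)$ and, if $k<T$, $f_k(z)$ for a chosen $k$ and $z$. For $B\ge1$, we call the problem \emph{$B$-bounded} if its functions are Borel measurable, $\|x_1\|\le B$, and
\begin{equation}
\|f_k(x,u)\|\le\|x\|+B(1+\|u\|),\qquad
\frac{\|u\|^2}{B}-B\le\ell_k(z)\le B(1+\|z\|^2).
\label{eq:growth}
\end{equation}
In particular, all bounded measurable dynamics are allowed.

\subsection{Fourier--Hermite coefficients}
Let $z\sim\N(\mu,\Sigma)$ with $\Sigma\succ0$, and let $g$ be measurable with polynomial growth. The second-order Fourier--Hermite approximation of $g$ is its $L^2$ projection onto polynomials of degree at most two. With $\delta z=z-\mu$, the gradient at $\mu$ and the Hessian of the projection are
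\begin{equation}
g_z=\Sigma^{-1}\E[g(z)\,\delta z],\qquad
g_{zz}=\Sigma^{-1}\E[g(z)(\delta z\,\delta z^\top-\Sigma)]\,\Sigma^{-1}.
\label{eq:coef}
\end{equation}
If $g$ is smooth with derivatives of polynomial growth, then $g_z=\E\nabla g$ and $g_{zz}=\E\nabla^2g$. In all cases $\E g$ is smooth in $(\mu,\Sigma)$, and differentiating the density gives the identities of Bonnet and Price (see~\cite{opper}):
\begin{equation}
\partial_\mu\E g=g_z,\qquad\partial_\Sigma\E g=\tfrac12g_{zz}.
\label{eq:price}
\end{equation}

\subsection{The iteration with fixed covariances}
\label{sec:original}
The method of~\cite{fhdp} centers a Gaussian with prescribed covariance $\Sigma_k$ at each point $(\hat x_k,\hat u_k)$ of a nominal trajectory. Its backward pass forms
\begin{equation}
Q_T=\ell_T,\qquad Q_k=\ell_k+V_{k+1}\circ f_k\quad(k<T),
\label{eq:Q}
\end{equation}
and computes the coefficients $Q_x,Q_u,Q_{xx},Q_{ux},Q_{uu}$ of $Q_k$ by~\eqref{eq:coef}. We suppress their index $k$. The quadratic $V_k$ is the minimum over $u$ of the projection of $Q_k$. Additive constants in $V_k$ play no role.

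The forward pass simulates the dynamics with the correction $\delta u_k=\epsilon d-K\delta x_k$, where
\begin{equation}
d=-(Q_{uu}+\beta I)^{-1}Q_u,\qquad K=(Q_{uu}+\beta I)^{-1}Q_{ux}.
\end{equation}
Here $\beta\ge0$ is a regularization parameter and $\epsilon\in(0,1]$ is a step size. The plain method has $\beta=0$ and $\epsilon=1$.

\section{Covariance Rules}
\label{sec:rules}
We now let the covariances depend on the trajectory, and we write down the equations that hold when the two passes are mutually consistent.

\subsection{Definition and examples}
\begin{definition}
\label{def:rule}
A \emph{covariance rule} $\Psi$ maps each positive semidefinite matrix, of any size, to a positive definite matrix of the same size, and has the following properties.
\begin{enumerate}
\item $\Psi(C\oplus C')=\Psi(C)\oplus\Psi(C')$.
\item $\|\Psi(C)-\Psi(C')\|\le L_\Psi\|C-C'\|$ with one constant for all sizes, and in each size $\Psi$ is twice differentiable almost everywhere.
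\end{enumerate}
The first property gives $\Psi(0)=\sigma^2I$ for some $\sigma>0$. The rule is \emph{additive} if $\Psi(C)=C+\sigma^2I$ for all $C$.
\end{definition}

Examples are the constant rule $\sigma^2I$ used in the experiments of~\cite{fhdp}, the rules $\gamma C+\sigma^2I$ with $\gamma>0$, the truncation $\diag(C)+\sigma^2I$, and the clipping of eigenvalues to an interval $[\sigma^2,\bar\sigma^2]$ or $[\sigma^2,\infty)$.

\subsection{Fixed-point equations}
Fix a smallest control variance $\rho^2>0$. At step $k$ we use the Gaussian distribution
\begin{equation}
x\sim\N(\hat x_k,P_k),\qquad u\mid x\sim\N\big(\hat u_k-K_k(x-\hat x_k),R_k\big),
\label{eq:gauss}
\end{equation}
where $P_k\succ0$ and $R_k\succeq\rho^2I$. Its expectation and covariance are denoted by $\E_k$ and $\Cov_k$. The initial state is known, so we fix $\hat x_1=x_1$, $P_1=\Psi(0)$, and $K_1=0$. The remaining parameters in~\eqref{eq:gauss} form a vector $w$.

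Given quadratics $V_2,\dots,V_T$, take the coefficients of~\eqref{eq:Q} under~\eqref{eq:gauss}, and put
\[
Q^K=Q_{xx}-K_k^\top Q_{ux}-Q_{ux}^\top K_k+K_k^\top Q_{uu}K_k,
\]
with $Q^K=Q_{xx}$ at step $T$. The \emph{Fourier--Hermite equations} of the rule $\Psi$ are
\begin{align}
\hat x_{k+1}=\E_kf_k,\quad P_{k+1}&=\Psi(\Cov_kf_k), &&1\le k<T,\label{eq:F}\\
\nabla V_k(\hat x_k)=Q_x,\quad\nabla^2V_k&=Q^K, &&1<k\le T,\label{eq:B}\\
Q_{uu}K_k&=Q_{ux}, &&1<k<T,\label{eq:K}\\
Q_u=0,\quad Q_{uu}\succeq0,\quad Q_{uu}(R_k-\rho^2I)&=0, &&1\le k<T.\label{eq:C}
\end{align}
Equations \eqref{eq:B}--\eqref{eq:C} say that $V_k$ is the minimum over $u$ of the projection of $Q_k$, and that the current feedback law attains this minimum. If $Q_{uu}\succ0$, as assumed in~\cite{fhdp}, they reduce to the usual backward pass with $d=0$ and $R_k=\rho^2I$. The control covariance can exceed $\rho^2I$ only in directions of zero averaged curvature.

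\begin{definition}
An \emph{$\varepsilon$-solution} is a tuple $(w,V_2,\dots,V_T)$ for which every equality in \eqref{eq:F}--\eqref{eq:C} holds up to an error of norm at most $\varepsilon$, and the inequality is relaxed to $Q_{uu}\succeq-\varepsilon I$.
\end{definition}

\subsection{A sigma-point algorithm for the additive rule}
Let $\phi(x)=(x,xx^\top)$, and define the averaged cost and the moment defects by
\begin{equation}
\mathcal C(w)=\sum_{k=1}^T\E_k\ell_k,\qquad
e_k(w)=\E_k\phi(f_k)+(0,\sigma^2I)-\E_{k+1}\phi(x).
\end{equation}
For the additive rule, \eqref{eq:F} holds exactly when all $e_k$ vanish. Write $V_k(x)=\langle v_k,\phi(x)\rangle$ for $k\ge2$, and put $V_1=0$. Then
\begin{equation}
\mathcal L(w,v):=\mathcal C(w)+\sum_{k<T}\langle v_{k+1},e_k(w)\rangle
=\sum_{k=1}^T\E_k[Q_k-V_k]+\text{const},
\end{equation}
where the constant does not depend on $w$. The covariance $\Sigma_k$ of~\eqref{eq:gauss} satisfies $\langle Q_{zz},\Sigma_k\rangle=\langle Q^K,P_k\rangle+\langle Q_{uu},R_k\rangle$. Hence \eqref{eq:price} and the chain rule give
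\begin{equation}
\begin{gathered}
\partial_{\hat x_k}\mathcal L=Q_x-\nabla V_k(\hat x_k),\qquad
\partial_{P_k}\mathcal L=\tfrac12(Q^K-\nabla^2V_k),\\
\partial_{\hat u_k}\mathcal L=Q_u,\qquad
\partial_{K_k}\mathcal L=(Q_{uu}K_k-Q_{ux})P_k,\qquad
\partial_{R_k}\mathcal L=\tfrac12Q_{uu}.
\end{gathered}
\label{eq:grad}
\end{equation}
Thus the quadratic value functions are the Lagrange multipliers of the moment equations.

Direct bounds on the backward recursion~\eqref{eq:B} grow exponentially with $T$. We avoid this recursion by working with the penalty function
\begin{equation}
\Phi(w)=\mathcal C(w)+\frac\lambda2\sum_{k<T}\|e_k(w)\|^2.
\end{equation}
Its gradient is $\nabla_w\mathcal L(w,v)$ at $v_{k+1}=\lambda e_k(w)$. Algorithm~\ref{alg} is a projected gradient method for $\Phi$. It estimates every expectation from fresh independent samples of~\eqref{eq:gauss}, that is, from random sigma points with equal weights.

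\begin{algorithm}[tbh]
\caption{Sigma-point method for the additive rule}
\label{alg}
\begin{algorithmic}[1]
\renewcommand{\algorithmicrequire}{\textbf{Input:}}
\renewcommand{\algorithmicensure}{\textbf{Output:}}
\REQUIRE Penalty $\lambda$, step $h$, tolerance $\zeta$, sample size
\ENSURE $w$ and $V_2,\dots,V_T$
\STATE Set $\hat u_k=0$, $K_k=0$, and $R_k=\rho^2I$ for all $k<T$.
\FOR{$k=1$ to $T-1$}
\STATE Set $\hat x_{k+1}$ and $P_{k+1}-\sigma^2I$ to the mean and covariance of the empirical distribution of $f_k$.
\ENDFOR
\LOOP
\STATE Estimate each $e_k(w)$, and set $v_{k+1}$ to $\lambda$ times the estimate.
\STATE Estimate the coefficients~\eqref{eq:coef} of each $Q_k$, and form an estimate $\Gamma$ of $\nabla_w\mathcal L(w,v)$ by~\eqref{eq:grad}.
\STATE Let $w^+$ be the projection of $w-h\Gamma$ onto $\{R_k\succeq\rho^2I\text{ for all }k\}$.
\STATE If $\|w^+-w\|\le h\zeta$, return $w$ and $V_2,\dots,V_T$. Otherwise set $w\gets w^+$.
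\ENDLOOP
\end{algorithmic}
\end{algorithm}

\section{Theoretical Results}
\label{sec:theory}
We first prove existence and a polynomial bound for the additive rule, and then an exponential lower bound for all other rules.

\subsection{The additive rule}
In this subsection, the problem is $B$-bounded, $\Psi$ is additive, and
\[
N=n+s+T+B+\sigma+\sigma^{-1}+\rho+\rho^{-1}.
\]

\begin{lemma}[Moment bounds]
\label{lem:bounds}
For each $\Delta\ge1$ there is a number $M$, polynomial in $N$ and $\Delta$, with the following property. If $\mathcal C(w)\le\Delta$ and $\|e_k(w)\|\le\delta\le1$ for all $k$, then the residuals of~\eqref{eq:F} are at most $M\delta$. If also $M\delta\le\sigma^2/2$, then $P_k\succeq\sigma^2I/2$ for all $k$ and $\|w\|\le M$.
\end{lemma}

\begin{proof}
By~\eqref{eq:growth}, $\sum_k\E_k\|u\|^2\le B(\Delta+BT)$. Put $m_k=(\E_k\|x\|^2)^{1/2}$. The trace of the matrix part of $e_k$ gives $m_{k+1}^2\le\E_k\|f_k\|^2+n\sigma^2+\sqrt n$. Therefore
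\begin{equation}
m_{k+1}\le m_k+B\big(1+(\E_k\|u\|^2)^{1/2}\big)+(n\sigma^2+\sqrt n)^{1/2},
\label{eq:drift}
\end{equation}
and the second moments of $x$, $u$, and $f_k$ are polynomially bounded. Write $e_k=(e',e'')$ and $\bar f=\E_kf_k$. Then $\bar f-\hat x_{k+1}=e'$ and
\[
P_{k+1}-\Cov_kf_k-\sigma^2I=-e''+\bar f\bar f^\top-\hat x_{k+1}\hat x_{k+1}^\top.
\]
This bounds the residuals and gives the lower bound on $P_{k+1}$. Finally, the identities $m_k^2=\|\hat x_k\|^2+\tr P_k$ and $\E_k\|u\|^2=\|\hat u_k\|^2+\tr(K_kP_kK_k^\top)+\tr R_k$ bound $w$.
\end{proof}

\begin{theorem}[Merit function and existence]
\label{thm:exist}
Let $\mathcal J(\hat u,K,R)$ be the value of $\mathcal C$ when the state moments are generated by~\eqref{eq:F}, and define $V_T,\dots,V_2$ by~\eqref{eq:B}. Then $\mathcal J$ is smooth, and
\begin{equation}
\partial_{\hat u_k}\mathcal J=Q_u,\qquad
\partial_{K_k}\mathcal J=(Q_{uu}K_k-Q_{ux})P_k,\qquad
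\partial_{R_k}\mathcal J=\tfrac12Q_{uu}.
\label{eq:merit}
\end{equation}
The solutions of the Fourier--Hermite equations are exactly the stationary points of $\mathcal J$ under the constraints $R_k\succeq\rho^2I$. At least one solution exists.
\end{theorem}

\begin{proof}
The recursion~\eqref{eq:F} is smooth and gives $P_k\succeq\sigma^2I$. On its solutions, $\mathcal J=\mathcal L(w,v)$ for every fixed $v$. By~\eqref{eq:grad}, the choice~\eqref{eq:B} makes the derivatives of $\mathcal L$ in $\hat x_k$ and $P_k$ vanish at the current point. The chain rule now gives~\eqref{eq:merit}.

Stationarity in $R_k$ means that $\langle Q_{uu},R'-R_k\rangle\ge0$ for all $R'\succeq\rho^2I$. This is equivalent to the last two conditions in~\eqref{eq:C}. Stationarity in $\hat u_k$ and $K_k$ is equivalent to $Q_u=0$ and~\eqref{eq:K}. By Lemma~\ref{lem:bounds} with $\delta=0$, the sublevel sets of $\mathcal J$ are compact, so $\mathcal J$ has a minimizer.
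\end{proof}

\begin{theorem}[Polynomial complexity]
\label{thm:upper}
For $0<\varepsilon\le1$, the inputs of Algorithm~\ref{alg} can be chosen from $N$ and $\varepsilon$ so that, with probability at least $9/10$, it returns an $\varepsilon$-solution after a number of evaluations and matrix operations polynomial in $N$ and $1/\varepsilon$.
\end{theorem}

\begin{proof}
We analyze the algorithm under three accuracy conditions, with $\lambda\ge1\ge\zeta$:
\begin{equation}
\|e_k(w^0)\|\le\lambda^{-1/2},\qquad
\|\nabla_w\mathcal L(w,v)-\nabla\Phi(w)\|\le\zeta/8,\qquad
\|\Gamma-\nabla_w\mathcal L(w,v)\|\le\zeta/8.
\label{eq:acc}
\end{equation}
Here $w^0$ is the initial point, and the last two conditions are imposed at every iteration. Their probability is estimated at the end.

\emph{Choice of parameters.} At $w^0$ we have $\E_k\|u\|^2=s\rho^2$. By \eqref{eq:drift}, \eqref{eq:growth}, and \eqref{eq:acc}, $\Phi(w^0)\le\Delta$ for a number $\Delta$ that is polynomial in $N$ and independent of $\lambda$. Let $\mathcal S=\{w:\Phi(w)\le\Delta\}$. Since $\mathcal C\ge-BT$, on $\mathcal S$ we have
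\[
\|e_k\|\le\delta:=\sqrt{2(\Delta+BT)/\lambda}.
\]
Take $M$ from Lemma~\ref{lem:bounds}, and choose a polynomially large $\lambda$ such that $\delta\le1$ and $M\delta\le\min\{\varepsilon,\sigma^2/2\}$. Then every $w\in\mathcal S$ satisfies~\eqref{eq:F} up to $\varepsilon$, and it has $\|w\|\le M$ and $P_k\succeq\sigma^2I/2$.

Put $r=\min\{1,\sigma^2/4\}$, and consider the points within distance $r$ of $\mathcal S$ that have $R_k\succeq\rho^2I$. There
\[
\Sigma_k=\begin{bmatrix}I&0\\-K_k&I\end{bmatrix}(P_k\oplus R_k)\begin{bmatrix}I&0\\-K_k&I\end{bmatrix}^\top
\]
and its inverse are polynomially bounded. The first two derivatives in $w$ of an expectation $\E_kg$ are expectations of $g$ times polynomials in $z$ of degree at most four, with polynomially bounded coefficients. The functions $\ell_k$, $\phi(f_k)$, and $\phi(x)$ grow at most quadratically. Hence $\|\nabla\Phi\|$ and $\|\nabla^2\Phi\|$ are bounded there by some $L\ge1$ that is polynomial in $N$ and $1/\varepsilon$. Set
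\[
h=\frac r{2L},\qquad\zeta=\frac{\varepsilon}{4(M+1+\sigma^{-2})}.
\]

\emph{Descent.} Let $w\in\mathcal S$ and $p=w^+-w$. The properties of a projection give $\|p\|\le h\|\Gamma\|\le r$ and $\langle\Gamma,p\rangle\le-\|p\|^2/h$. If the algorithm does not stop, then $\|p\|>h\zeta$, and
\[
\Phi(w^+)-\Phi(w)\le-\frac{\|p\|^2}h+\frac\zeta4\|p\|+\frac L2\|p\|^2
\le-\frac{\|p\|^2}{2h}\le-\frac{h\zeta^2}2.
\]
Thus the iterates stay in $\mathcal S$, and there are at most $1+2(\Delta+BT)/(h\zeta^2)$ iterations.

\emph{The output.} At termination, the derivatives of $\mathcal L(\cdot,v)$ in $\hat x_k,P_k,\hat u_k,K_k$ have norm at most $2\zeta$. By~\eqref{eq:grad}, the residuals of \eqref{eq:B}, \eqref{eq:K}, and $Q_u=0$ are at most $4\zeta\max\{1,\sigma^{-2}\}\le\varepsilon$.

For the remaining conditions, let $\Gamma_R$ be the $R_k$ component of $\Gamma$, and put
\[
X=R_k-\rho^2I,\qquad X^+=R_k^+-\rho^2I,\qquad Z=\Gamma_R+(X^+-X)/h.
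\]
The matrices $X^+$ and $hZ$ are the positive and negative parts of $X-h\Gamma_R$. So $Z\succeq0$ and $ZX^+=0$, and $X\succeq0$ gives $h\|Z\|\le h\|\Gamma_R\|\le1$. Moreover, $\|Z-Q_{uu}/2\|\le2\zeta$. It follows that $Q_{uu}\succeq-4\zeta I\succeq-\varepsilon I$ and
\[
\|Q_{uu}X\|\le4\zeta\|X\|+2\|Z\|\,\|X-X^+\|\le(4M+2)\zeta\le\varepsilon.
\]

\emph{Sampling.} Suppose that all earlier conditions in~\eqref{eq:acc} hold. Then each new estimate is an average of independent terms with polynomially bounded second moments. During initialization this follows from~\eqref{eq:drift}, and afterwards from $w\in\mathcal S$. Also, $\nabla_w\mathcal L$ is affine in $v$ with polynomially bounded coefficients. By Chebyshev's inequality and a union bound over the polynomially many estimates, a polynomial sample size gives all of~\eqref{eq:acc} with probability at least $9/10$.
\end{proof}

\subsection{All other rules}
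The value Hessian measures the sensitivity of the future cost to the sampling covariance $\Psi(C)$. The backward pass, however, applies it to changes of the propagated covariance $C$. If $\Psi(C)-C$ is not constant, this mismatch adds a term to $Q_u$ that need not be a gradient. We use that term to encode the following problem. Its lower bound is due to Hirsch, Papadimitriou, and Vavasis~\cite{hpv} for deterministic algorithms and to Babichenko~\cite{babichenko} for randomized ones.

\begin{lemma}[Brouwer lower bound \cite{hpv,babichenko}]
\label{lem:brouwer}
There are constants $L_0,c_0>0$ and $\varepsilon_0\in(0,1)$ such that the following holds for all large $s$. Suppose that a randomized algorithm, for every $G:[0,1]^s\to[0,1]^s$ that is $L_0$-Lipschitz in the maximum norm, finds with probability at least $1/2$ a point $U$ with $\|G(U)-U\|_\infty\le\varepsilon_0$. Then it makes at least $2^{c_0s}$ evaluations of $G$ in the worst case.
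\end{lemma}

We extend $G$ to $\R^s$ by first clipping its argument to the cube.

\begin{lemma}[Smoothing with few evaluations]
\label{lem:smooth}
For each such $G$ there is a $C^\infty$ map $g:\R^s\to[0,1]^s$ with $\|g-G\|_\infty\le\varepsilon_0/4$ everywhere. Its derivatives up to order four are bounded by a fixed polynomial in $s$, and each value of $g$ is computed from at most $s+1$ values of $G$.
\end{lemma}

\begin{proof}
We use the standard device of diagonally shifted grids. Let $\xi:\R\to[0,1]$ be smooth and $1$-periodic, zero near the integers, and one at distance at least $1/(2s+2)$ from them, with $j$th derivative $O(s^j)$. Put $\delta=\varepsilon_0/(2L_0)$. For $j=0,\dots,s$, let $c_j(U)$ be the center of the cell containing $U$ in the grid $\delta(\mathbb Z^s+\frac j{s+1}\mathbf 1)$. Define
\[
\pi_j(U)=\prod_{i=1}^s\xi\Big(\frac{U_i}\delta-\frac j{s+1}\Big),\qquad
g(U)=\frac{\sum_j\pi_j(U)\,G(c_j(U))}{\sum_j\pi_j(U)}.
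\]
For each $i$, the $i$th factor is less than one for at most one $j$. Hence some $\pi_j(U)$ equals one, and the denominator is at least one. Each $\pi_j$ vanishes near the jumps of $c_j$, which gives smoothness and the derivative bounds. The error bound follows from $\|c_j(U)-U\|_\infty\le\delta/2$.
\end{proof}

The next lemma turns the failure of additivity into two test functions. For functions $\theta$ and $\tilde\theta$ on $\R^b$, let $\Theta(P)$ and $\tilde\Theta(P)$ be their means under $\N(0,P)$. We write $\partial_D$ for the derivative in $P$ in the direction $D$, so that $\partial_D\Theta=\frac12\langle\E\nabla^2\theta,D\rangle$ by~\eqref{eq:price}.

\begin{lemma}[Test functions]
\label{lem:test}
If $\Psi$ is not additive, then there are a size $b$, symmetric $b\times b$ matrices $C_0\succ0$ and $D$, a number $\gamma\ne1$, and a function $\theta\in C_c^\infty(\R^b)$ with $\theta(0)=0$, such that $P(t)=\Psi(C_0+tD)$ satisfies
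\begin{equation}
\Theta(P(t))=\gamma t+O(t^2),\qquad\partial_D\Theta(P(t))=1+O(t)
\label{eq:theta}
\end{equation}
as $t\to0$. If $\gamma\ne0$, there is also $\tilde\theta\in C_c^\infty(\R^b)$ with $\tilde\theta(0)=0$ and
\begin{equation}
\partial_D\tilde\Theta(P(t))=t+O(t^2).
\label{eq:thetatilde}
\end{equation}
\end{lemma}

\begin{proof}
In some size $b$, the Lipschitz map $\Psi(C)-C$ is not constant, so its derivative is nonzero on a set of positive measure. Choose a point $C_0\succ0$ of this set at which $\Psi$ is twice differentiable. Then, for some $D\ne0$,
\[
P(t)=P_0+tD'+O(t^2),\qquad D'\ne D.
\]
If $D'$ is a multiple of $D$, define $\gamma$ by $D'=\gamma D$. Otherwise put $\gamma=0$. In both cases $\gamma\ne1$.

Let $p_P$ be the density of $\N(0,P)$. At $P=P_0$, the ratio $\partial_Dp_P/p_P$ is a quadratic polynomial in $a$ with leading part $\frac12a^\top P_0^{-1}DP_0^{-1}a$, and $\partial_D^2p_P/p_P$ has degree exactly four. Therefore the point mass at zero, $p_P$, $\partial_Dp_P$, and $\partial_D^2p_P$ are linearly independent as distributions. They remain so when $\partial_{D'}p_P$ is added, provided that $D'$ is not a multiple of $D$. Their values on a test function can thus be prescribed freely.

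Choose $\theta$ with $\theta(0)=\Theta(P_0)=0$, $\partial_D\Theta(P_0)=1$, and $\partial_{D'}\Theta(P_0)=\gamma$. The last condition is automatic when $D'=\gamma D$. If $\gamma\ne0$, choose $\tilde\theta$ with $\tilde\theta(0)=\partial_D\tilde\Theta(P_0)=0$ and $\partial_D^2\tilde\Theta(P_0)=1/\gamma$. Taylor expansion at $P_0$ gives \eqref{eq:theta} and~\eqref{eq:thetatilde}.
\end{proof}

\begin{theorem}[Exponential lower bound]
\label{thm:lower}
Let $\Psi$ be a covariance rule that is not additive, and let $\rho>0$. There are constants $b,c,A>0$ such that, for all large $s$, there is a family of $C^\infty$ problems with $T=2$ and $n=(b+1)s$ that has the following properties.
\begin{enumerate}
\item Each problem is $n^A$-bounded, and its cost satisfies $\frac12I\preceq\nabla^2J\preceq2I$.
\item Whenever \eqref{eq:F} and \eqref{eq:B} hold, $\frac18I\preceq Q_{uu}\preceq2I$. The Fourier--Hermite equations have a solution.
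\item Any randomized algorithm that finds an $n^{-A}$-solution of each problem with probability at least $1/2$ makes at least $2^{cn}$ evaluations in the worst case.
\end{enumerate}
\end{theorem}

\begin{proof}
We build one problem for each map $G$ of Lemma~\ref{lem:brouwer}, using Lemmas \ref{lem:smooth} and~\ref{lem:test} and two small parameters $\kappa\le\eta$. The symbol $O^*(t)$ denotes a quantity of norm at most $t$ times a polynomial in $s$. The polynomial may depend on $\Psi$ and $\rho$, but not on $G$, $\eta$, $\kappa$, or $w$.

\emph{Step 1: The problem.} Fix a smooth odd function $\omega$ with bounded derivatives such that
\begin{equation}
\omega(t)=t\ \text{ for }|t|\le2,\qquad0\le\omega'\le1,\qquad|\omega|\le9,\qquad|\omega''|\le\tfrac1{12}.
\label{eq:omega}
\end{equation}
To obtain $\omega'$, take the trapezoid that equals one on $[-3,3]$ and reaches zero at $\pm15$, and convolve it with an even mollifier supported in $[-1,1]$. Let $\chi:\R^b\to\R^b$ apply a multiple of the sine to each coordinate, scaled so that $\chi(a)$ has covariance $I$ for $a\sim\N(0,\sigma^2I)$. Its mean is zero.

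Write the state as $x=(y,a_1,\dots,a_s)$ with $y\in\R^s$ and $a_i\in\R^b$. Put $U=\kappa u$ and $Y=\kappa y$. Let $x_1=0$, $\ell_1=\frac12\|u\|^2$, and
\begin{align}
f_1(x,u)&=\Big(u,\ \big([C_0+\kappa\,\omega(U_i)D]^{1/2}\chi(a_i)\big)_{i=1}^s\Big),\label{eq:hardf}\\
\ell_2(x)&=-\frac1{\kappa^2}\sum_{i=1}^s\left\{\frac{\eta}{1-\gamma}\,g_i(Y)\left[\frac{\theta(a_i)}\kappa-\gamma\,\omega(Y_i)\right]+(1-\eta)\,r_i\right\},
\end{align}
where
\[
r_i=\omega(Y_i)\,\theta(a_i)/\kappa\quad\text{if }\gamma=0,\qquad
r_i=\tilde\theta(a_i)/\kappa^2\quad\text{if }\gamma\ne0.
\]
For small $\kappa$, the matrices under the square root are at least $C_0/2$. The problem is then smooth, $\|f_1\|\le\|u\|+O^*(1)$, and $\ell_2$ and its derivatives up to order four are $O^*(\kappa^{-4})$. Since $f_1(0,u)=(u,0)$ and the test functions vanish at zero,
\begin{equation}
J(u)=\frac12\|u\|^2+\frac{\eta\gamma}{(1-\gamma)\kappa^2}\sum_ig_i(U)\,\omega(U_i),\qquad
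\nabla^2J=I+O^*(\eta).
\label{eq:J}
\end{equation}

\emph{Step 2: The forward pass.} At the first step, $x\sim\N(0,\sigma^2I)$ and $u\sim\N(\hat u,R)$ are independent. We make no assumption on $\hat u$ or on the size of $R$. Put $\hat U=\kappa\hat u$ and $t_i=\E\,\omega(U_i)$. The vectors $\chi(a_i)$ are independent and centered, so
\[
\E_1f_1=(\hat u,0),\qquad\Cov_1f_1=R\oplus\bigoplus_i(C_0+\kappa t_iD).
\]
By the block property of $\Psi$, under~\eqref{eq:F} the terminal variables are independent, with
\begin{equation}
y\sim\N(\hat u,\Psi(R)),\qquad a_i\sim\N(0,P(\kappa t_i)).
\label{eq:terminal}
\end{equation}
From now on, expectations of functions of $Y$ refer to~\eqref{eq:terminal}.

\emph{Step 3: The backward pass.} For any quadratic $V_2$, averaging $Q_1$ over $x$ gives
\[
\frac12\|u\|^2+V_2(u,0)+\frac12\sum_i\big\langle\nabla^2_{a_i}V_2,\ C_0+\kappa\,\omega(U_i)D\big\rangle.
\]
With $q_i=\frac12\kappa^3\langle\nabla_{a_i}^2V_2,D\rangle$, we therefore have the exact formulas
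\begin{align}
\kappa Q_u&=\hat U+\kappa\nabla_yV_2(\hat u,0)+\big(q_i\,\E\,\omega'(U_i)\big)_{i=1}^s,\label{eq:Qu}\\
Q_{uu}&=I+\nabla_y^2V_2+\diag\big(q_i\,\E\,\omega''(U_i)\big).\label{eq:Quu}
\end{align}
Suppose first that \eqref{eq:F} and \eqref{eq:B} hold exactly. Then $\nabla V_2(\hat u,0)=\E\nabla\ell_2$ and $\nabla^2V_2=\E\nabla^2\ell_2$ under~\eqref{eq:terminal}. Lemma~\ref{lem:test}, applied with $t=\kappa t_i$, gives
\begin{equation}
\begin{split}
q_i&=-\frac\eta{1-\gamma}\,\E g_i(Y)-(1-\eta)\,\bar t_i+O^*(\kappa),\\
\kappa\nabla_yV_2(\hat u,0)&=\frac{\eta\gamma}{1-\gamma}\sum_i\E\,\nabla_Y\big\{g_i(Y)[\omega(Y_i)-t_i]\big\}+O^*(\kappa),\\
\nabla_y^2V_2&=O^*(\eta),
\end{split}
\label{eq:V}
\end{equation}
where $\bar t_i=\E\,\omega(Y_i)$ if $\gamma=0$, and $\bar t_i=t_i$ otherwise.

Now suppose that \eqref{eq:F} and \eqref{eq:B} hold only up to $\varepsilon\le\kappa^5$. By~\eqref{eq:price}, the averages $\E\nabla\ell_2$ and $\E\nabla^2\ell_2$ are Lipschitz in the mean and covariance with constant $O^*(\kappa^{-4})$. Moving the base point of $\nabla V_2$ from $\hat x_2$ to $(\hat u,0)$ changes it by $O^*(\kappa^{-4}\varepsilon)$. Hence $\nabla V_2(\hat u,0)$ and $\nabla^2V_2$ differ from their exact values by $O^*(\kappa)$, and \eqref{eq:V} remains true.

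In both cases, \eqref{eq:Quu} becomes
\[
Q_{uu}=I-(1-\eta)\diag\big(\bar t_i\,\E\,\omega''(U_i)\big)+O^*(\eta).
\]
By~\eqref{eq:omega}, $|\bar t_i\,\E\,\omega''(U_i)|\le3/4$. We fix $\eta$ as an inverse polynomial in $s$, small enough that $\frac18I\preceq Q_{uu}\preceq2I$ and that \eqref{eq:J} gives $\frac12I\preceq\nabla^2J\preceq2I$.

\emph{Step 4: Recovering a fixed point of $G$.} Consider an $\varepsilon$-solution with $\varepsilon\le\kappa^5$. The last condition in~\eqref{eq:C} gives $\|R-\rho^2I\|\le8\varepsilon$. Thus $R$ and $\Psi(R)$ are $O^*(1)$, and both $\E\|U-\hat U\|$ and $\E\|Y-\hat U\|$ are $O^*(\kappa)$. At a cost of $O^*(\kappa)$, we may therefore replace all expectations in \eqref{eq:Qu} and~\eqref{eq:V} by values at $\hat U$. The terms containing $\nabla g_i$ vanish, because $t_i$ is replaced by $\omega(\hat U_i)$. The two terms containing $g_i\,\omega'$ have coefficients $\eta\gamma/(1-\gamma)$ and $-\eta/(1-\gamma)$, whose sum is $-\eta$. We obtain
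\begin{equation}
\kappa(Q_u)_i=\hat U_i-\omega'(\hat U_i)\big[(1-\eta)\,\omega(\hat U_i)+\eta\,g_i(\hat U)\big]+O^*(\kappa).
\label{eq:key}
\end{equation}
Fix $\kappa$ as an inverse polynomial in $s$ such that the error term plus $\kappa^6$ is at most $\eta\varepsilon_0/2$. Since $\|Q_u\|\le\kappa^5$, the explicit part of the right-hand side has absolute value at most $\eta\varepsilon_0/2$.

If $|\hat U_i|>2$, that part has absolute value at least $|\hat U_i|-(1-\eta)|\hat U_i|-\eta>\eta$, which is impossible. Hence $|\hat U_i|\le2$ for all $i$, and the explicit part equals $\eta(\hat U_i-g_i(\hat U))$. It follows that
\[
\|\hat U-G(\hat U)\|_\infty\le\varepsilon_0/2+\varepsilon_0/4<\varepsilon_0.
\]
Clipping $\hat U$ to the cube leaves $G(\hat U)$ unchanged and does not increase this distance.

\emph{Step 5: Existence and counting.} Set $R=\rho^2I$ and perform both passes exactly. By~\eqref{eq:key}, the continuous map $\hat U\mapsto\hat U-\kappa Q_u$ is bounded. Brouwer's theorem gives a point with $Q_u=0$, and this point solves all the equations.

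Only $\ell_2$ depends on $G$, and one evaluation of it needs at most $s+1$ values of $G$. By Step 4 and Lemma~\ref{lem:brouwer}, finding a $\kappa^5$-solution takes at least $2^{c_0s}/(s+1)$ evaluations. Since $1/\kappa$ is polynomial in $s$, all three claims hold for suitable $A$ and $c$.
\end{proof}

Theorems \ref{thm:exist}--\ref{thm:lower} together give the classification.

\begin{corollary}[Dichotomy]
Fix a covariance rule $\Psi$ and $\rho>0$. The following are equivalent.
\begin{enumerate}
\item Some randomized algorithm finds, with probability at least $9/10$, an $\varepsilon$-solution of every $B$-bounded problem that has a solution, using a number of evaluations polynomial in $n$, $s$, $T$, $B$, and $1/\varepsilon$.
\item $\Psi$ is additive.
\end{enumerate}
\end{corollary}

\begin{remark}
The lower bound applies to the original method of Sec.~\ref{sec:original} with $\Sigma_k=\sigma^2I$. That method propagates the nominal state by $f_k(\hat x_k,\hat u_k)$ and samples $x$ and $u$ independently. Neither difference matters for~\eqref{eq:hardf}, because $f_1(0,\hat u)=\E_1f_1$ and $K_1=0$. Take $\Psi\equiv\sigma^2I$ and $\rho=\sigma$. Any nominal control whose unregularized step satisfies $\|d\|\le n^{-A}/2$ gives an $n^{-A}$-solution. Finding one therefore takes $2^{\Omega(n)}$ evaluations, whatever line search, acceleration, or integration rule is used in the search.
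\end{remark}

\begin{remark}
The lower bound is not caused by difficulty in the control problem. In Theorem~\ref{thm:lower}, gradient descent minimizes the true cost $J$ at a linear rate independent of the dimension. By Theorem~\ref{thm:upper}, the equations of the additive rule can also be solved for the same problems with polynomially many evaluations.
\end{remark}

\section{Examples}
\label{sec:examples}
This section describes the behavior of the original iteration, with $\Sigma_k=\sigma^2I$ and exact integrals, on problems where it has a closed form.

\subsection{Reproducing a given map}
Let $g:\R^s\to\R^s$ be measurable with $\|g\|\le A$. Write $\bar g(u)$ for the mean of $g$ under $\N(u,\sigma^2I)$. Take $T=2$, the state $x=(y,a,\tau)\in\R^s\times\R^s\times\R$, the initial state $x_1=0$, and
\begin{equation}
f_1(x,u)=(u,\tau u,\tau),\qquad\ell_1=\tfrac14\|u\|^2,\qquad
\ell_2=\sigma^{-2}\big[\tfrac14\|a\|^2-\tau\,a^\top g(y)+A^2\tau^2\big].
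\label{eq:example}
\end{equation}
The dynamics are bilinear, the costs are nonnegative, and $J(u)=\frac14\|u\|^2$ for every $g$.

\begin{proposition}
\label{prop:map}
On problem~\eqref{eq:example}, $Q_{uu}=I$ at every nominal trajectory, and one FHDP iteration is
\begin{equation}
\hat u\gets\hat u+\alpha\,(\bar g(\hat u)-\hat u),\qquad\alpha=\epsilon/(1+\beta).
\label{eq:iteration}
\end{equation}
In particular, every trigonometric polynomial map of $\R^s$ is the plain FHDP iteration of such a problem.
\end{proposition}

\begin{proof}
The terminal mean is $(\hat u,0,0)$. Under the terminal Gaussian, $\tau a_i(g_i(y)-\bar g_i(\hat u))$ is orthogonal to all quadratics. So $V_2$ is $\ell_2$ with $g(y)$ replaced by $\bar g(\hat u)$, and
\[
Q_1=\tfrac14\|u\|^2+\sigma^{-2}\tau^2\big[\tfrac14\|u\|^2-u^\top\bar g(\hat u)+A^2\big].
\]
Since $\E\tau^2=\sigma^2$, we get $Q_u=\hat u-\bar g(\hat u)$ and $Q_{uu}=I$. Together with $\delta x_1=0$, this gives~\eqref{eq:iteration}. Gaussian smoothing multiplies each frequency by a nonzero number, so it maps the trigonometric polynomials onto themselves.
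\end{proof}

\subsection{A repelling optimum}
Let $s=2$, identify $\R^2$ with $\mathbb C$, and take $g(u)=4(2+\mathrm i)\,u\,e^{-|u|^2/(2\sigma^2)}$. Then $\bar g(u)=(2+\mathrm i)\,u\,q(u)$ with $q(u)=e^{-|u|^2/(4\sigma^2)}$. By Proposition~\ref{prop:map}, an iteration multiplies $\hat u$ by
\[
m=1-\alpha+\alpha(2+\mathrm i)\,q(\hat u).
\]
This number is never real. The only fixed point is therefore $\hat u=0$, which is also the true optimum.

Allow arbitrary and varying $\alpha\in(0,1]$. The iterates are bounded, because $\bar g$ is bounded, and hence $q$ is bounded away from zero along them. If $q>1/2$, then $|m|>1$. If $q\le1/2$, then $|\hat u|\ge2\sigma\sqrt{\ln2}$ and $|m|\ge2q$. Thus, from every nonzero start, the iterates stay a positive distance away from the fixed point, for all step sizes and regularization parameters.

For a constant $\alpha$, some $q\in(0,1/2)$ gives $|m|=1$. On the corresponding circle, the iteration is a nontrivial rotation. No continuous function can decrease strictly at every step that moves the iterate, since it attains a minimum on this circle.

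In this example the model is analytic, $Q_{uu}=I$, the iterates are bounded, and the fixed point is unique. These conditions therefore do not imply even local convergence. The argument of \cite[Lemma~3 and Theorem~1]{fhdp} applies DDP theory to a modified cost that contains $V_{k+1}$. That function is recomputed for each nominal trajectory, so the iterations do not in general share one modified problem.

\section{Conclusion and Discussion}
\label{sec:conclusion}
We have classified the covariance rules of Definition~\ref{def:rule} by the number of evaluations needed to solve their Fourier--Hermite equations. With the additive rule, the equations are the optimality conditions of an explicit smooth cost. They can then be solved approximately with polynomial effort for all measurable models that satisfy~\eqref{eq:growth}. With every other rule, they contain the Brouwer problem and need exponentially many evaluations in the worst case.

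The results have several limits. The cost $\mathcal J$ is the true expected cost of the system with added Gaussian noise when the dynamics are affine, but in general it is a Gaussian approximation. An $\varepsilon$-solution has small residuals at each step, as in multiple shooting, and need not be close to an exact solution. We have not optimized the polynomial in Theorem~\ref{thm:upper} or tested Algorithm~\ref{alg} numerically. The hard problems depend on the rule, so they do not exclude good behavior on one fixed smooth problem as the covariances tend to zero. Finally, the classification leaves open rules that depend on the value function, and rules that couple uncorrelated blocks, for example through the trace.

\begin{thebibliography}{17}
\bibitem{mayne} D. Mayne, ``A second-order gradient method for determining optimal trajectories of non-linear discrete-time systems,'' \emph{Int. J. Control}, vol. 3, no. 1, pp. 85--95, 1966.
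\bibitem{liao} L.-Z. Liao and C. A. Shoemaker, ``Convergence in unconstrained discrete-time differential dynamic programming,'' \emph{IEEE Trans. Autom. Control}, vol. 36, no. 6, pp. 692--706, 1991.
\bibitem{roulet} V. Roulet, S. Srinivasa, M. Fazel, and Z. Harchaoui, ``On global and local convergence of iterative linear quadratic optimization algorithms for discrete time nonlinear control,'' arXiv:2204.02322, 2022.
\bibitem{udp} Z. Manchester and S. Kuindersma, ``Derivative-free trajectory optimization with unscented dynamic programming,'' in \emph{Proc. IEEE Conf. Decision and Control}, 2016.
\bibitem{suh} H. J. T. Suh, T. Pang, and R. Tedrake, ``Bundled gradients through contact via randomized smoothing,'' \emph{IEEE Robot. Autom. Lett.}, vol. 7, no. 2, 2022.
\bibitem{lelidec} Q. Le Lidec, F. Schramm, L. Montaut, C. Schmid, I. Laptev, and J. Carpentier, ``Leveraging randomized smoothing for optimal control of nonsmooth dynamical systems,'' arXiv:2203.03986, 2022.
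\bibitem{fhdp} S. S. Hassan and S. S\"arkk\"a, ``Fourier--Hermite dynamic programming for optimal control,'' arXiv:2202.13453, 2022.
\bibitem{tvr} J. N. Tsitsiklis and B. Van Roy, ``An analysis of temporal-difference learning with function approximation,'' \emph{IEEE Trans. Autom. Control}, vol. 42, no. 5, pp. 674--690, 1997.
\bibitem{dfvr} D. P. de Farias and B. Van Roy, ``On the existence of fixed points for approximate value iteration and temporal-difference learning,'' \emph{J. Optim. Theory Appl.}, vol. 105, no. 3, pp. 589--608, 2000.
\bibitem{pilco} M. P. Deisenroth and C. E. Rasmussen, ``PILCO: A model-based and data-efficient approach to policy search,'' in \emph{Proc. Int. Conf. Machine Learning}, 2011.
\bibitem{pddp} Y. Pan and E. Theodorou, ``Probabilistic differential dynamic programming,'' in \emph{Advances in Neural Information Processing Systems}, 2014.
\bibitem{dpo} T. A. Howell, C. Fu, and Z. Manchester, ``Direct policy optimization using deterministic sampling and collocation,'' arXiv:2010.08506, 2020.
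\bibitem{pfrommer} D. Pfrommer, M. Simchowitz, T. Westenbroek, N. Matni, and S. Tu, ``The power of learned locally linear models for nonlinear policy optimization,'' arXiv:2305.09619, 2023.
\bibitem{hpv} M. D. Hirsch, C. H. Papadimitriou, and S. A. Vavasis, ``Exponential lower bounds for finding Brouwer fixed points,'' \emph{J. Complexity}, vol. 5, no. 4, pp. 379--416, 1989.
\bibitem{babichenko} Y. Babichenko, ``Query complexity of approximate Nash equilibria,'' \emph{J. ACM}, vol. 63, no. 4, 2016.
\bibitem{dsz} C. Daskalakis, S. Skoulakis, and M. Zampetakis, ``The complexity of constrained min-max optimization,'' in \emph{Proc. ACM Symp. Theory of Computing}, 2021.
\bibitem{opper} M. Opper and C. Archambeau, ``The variational Gaussian approximation revisited,'' \emph{Neural Comput.}, vol. 21, no. 3, pp. 786--792, 2009.
\end{thebibliography}

\end{document}
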